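# Whose Effect Does Spatial Regression Estimate? Implied Populations at a Treatment Border

Claude

*Autonomous unpublished manuscript*

## Abstract

Many environmental policies treat every site inside a region and none outside it. A spatial regression of outcomes on such a treatment resembles a geographic regression discontinuity design, but its target population has not been identified. We derive that population for three error models, allowing heterogeneous effects and unmeasured spatial confounding. In each case the treatment coefficient converges to a weighted average of effects along the border. If $f$ is the density of sites in dimension $d$, the weight is $f^{1-1/d}$ for the nearest-neighbor conditional autoregressive model and $f^{1-1/(2\kappa+d)}$ for the Matérn model of smoothness $\kappa$. For the squared exponential model the weight is not the limiting value $f$. It is $f$ times the greatest speed at which an ellipse inscribed in the study area can cross the border at that point. The estimand therefore depends on the outline of the whole map, and an arbitrarily small share of added control sites, away from the border, can reverse its sign.

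## 1 Introduction

### 1.1 Regional interventions and their target population

Emission rules, cleanup programs and zoning decisions often apply to whole jurisdictions. Treatment is then a function of location, and positivity fails everywhere. A common response is to regress the outcome on the treatment indicator with a spatially correlated error (Reich et al., 2021, Section 5.3). When the effect varies over space, the coefficient averages it in some way. Our goal is to determine how.

### 1.2 Spatial regression and border designs

Woodward, Dominici and Zubizarreta (2025), henceforth WDZ, write generalized least squares (GLS) as a weighting estimator. They observe that its weights concentrate where treated and control sites are close, and they liken it to a geographic regression discontinuity design. They also note that the weights do not reproduce a standard target population, and they leave asymptotic theory for conditional autoregressive models open. The notion of a population implied by regression weights is developed by Chattopadhyay and Zubizarreta (2023).

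The large-sample literature on spatial confounding concerns a constant slope. Gilbert, Ogburn and Datta (2025) prove consistency for Matérn and squared exponential covariances when the exposure has non-spatial variation. Datta and Stein (2025) and Xiao Huang (2026) study spatially smooth exposures. In the literature on border designs, the analyst chooses the population. Rischard et al. (2021) compare several weightings of the border, and Cattaneo, Titiunik and Yu (2025) study local regressions that target the density-weighted border average. To our knowledge, the population selected by an ordinary spatial regression has not been derived.

### 1.3 Contribution and outline

Our contributions are threefold. First, we find the limit of the implied weights for a regional treatment under three covariance models, including the nearest-neighbor model that WDZ use. Second, we show that the squared exponential model is not local, and we compute its dependence on the study area for every convex map. Third, we obtain the asymptotic dispersion of the Gaussian process weights, with its constant.

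Several ingredients have precedents. The Matérn exponent reflects the local bandwidth of smoothing splines (Silverman, 1984). The exponent $1-1/d$ appears in the cut size of nearest-neighbor graphs (Maier, von Luxburg and Hein, 2008). Barthelmé et al. (2023) connect smooth kernels to polynomial regression, and Karvonen and Oates (2026) discuss other consequences of the analyticity of the Gaussian kernel. Inscribed ellipses enter approximation theory through Sarantopoulos (1991) and Burns et al. (2010). That polynomial spaces are locally band-limited is the theme of Xinpeng Huang (2026). We claim no priority for that principle, and we prove the version we need directly.

Section 2 describes the setting, Section 3 states the results, and Section 4 interprets them. Sections 5 and 6 discuss practice and limitations. Proofs are in the Supplementary Materials.

## 2 Regional treatment and three spatial regression models

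### 2.1 Setting

Call a function *regular* if it is Hölder continuous with an exponent greater than $1/2$.

**Assumption 2.1 (Sites).** The map $\mathcal D\subset\mathbb R^d$, $d\ge2$, is compact and convex with nonempty interior. The sites $s_1,\dots,s_n$ are independent draws from a density $f$ that is continuous and positive on $\mathcal D$.

**Assumption 2.2 (Regional treatment).** $Z_i=1_A(s_i)$, where $A\subset\mathbb R^d$ is bounded and open with Lipschitz boundary. The border $\Gamma=\partial A\cap\operatorname{int}\mathcal D$ has positive surface measure, and $\partial A\cap\partial\mathcal D$ has surface measure zero.

We write $dS$ for surface measure and $\nu(s)$ for the unit normal to $\partial A$.

**Assumption 2.3 (Outcomes).**
$$Y_i=\beta_0+\beta^\top X_i+\tau(s_i)Z_i+U(s_i)+\epsilon_i,$$
where the effect $\tau$ and the unmeasured confounder $U$ are regular. Measured covariates, if present, satisfy $X_i=X^0(s_i)+\eta_i$ with $X^0$ regular. The $\eta_i$ are i.i.d., independent of the sites, and centered, with nonsingular covariance and finite fourth moments. Given sites and covariates, the $\epsilon_i$ are centered and uncorrelated with uniformly bounded variances.

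### 2.2 Models and implied weights

The analyst regresses $Y$ on an intercept, $X$ and $Z$ with working covariance $\Sigma=\sigma^2I+\rho^2S$. All hyperparameters are fixed, and $\lambda=\sigma^2/\rho^2\in(0,\infty)$.

The **intrinsic conditional autoregressive (ICAR)** model joins two sites if either is among the $k$ nearest neighbors of the other. It uses the graph Laplacian $L$ as an improper precision matrix. For this model let $Q=\lambda L(I+\lambda L)^{-1}$.

The Gaussian process models take $S_{ij}=K(s_i-s_j)$ with $K(0)=1$. The **Matérn** kernel has Fourier transform $C_K(\phi^{-2}+|\xi|^2)^{-m}$, where $m=\kappa+d/2$ and $\kappa>0$. The **squared exponential** kernel is $K(x)=\exp\{-|x|^2/(2\phi^2)\}$. With $\mathcal H$ the reproducing kernel Hilbert space of $K$, define the symmetric matrix $Q$ by
$$u^\top Qu=\min_{c\in\mathbb R,\,g\in\mathcal H}\Big\{\sum_i\{u_i-c-g(s_i)\}^2+\lambda\|g\|_{\mathcal H}^2\Big\}.\tag{1}$$
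This is $\sigma^2\Sigma^{-1}$ with the intercept partialled out.

In all three models $0\preceq Q\preceq I$ and $Q\mathbf 1=0$. Put $\tilde Q=Q-QX(X^\top QX)^{-1}X^\top Q$. The weighting representation of WDZ reads
$$\hat\tau_{GLS}=\sum_{i:Z_i=1}w_iY_i-\sum_{i:Z_i=0}w_iY_i,\qquad w_i=(2Z_i-1)\frac{(\tilde QZ)_i}{Z^\top\tilde QZ}.$$

We omit state-level random effects. With a fixed number of states they form a finite-dimensional adjustment, which cannot localize to a border.

## 3 The implied population

For $s\in\operatorname{int}\mathcal D$, consider the possibly degenerate ellipses
$$\gamma(\theta)=s-a+a\cos\theta+y\sin\theta,\qquad a,y\in\mathbb R^d,$$
which pass through $s$ with velocity $y$. Define
$$\|\xi\|_s=\max\{\xi\cdot y:\ \gamma(\theta)\in\mathcal D\text{ for all }\theta\}.\tag{2}$$
This is a norm in $\xi$. It is concave in $s$, because the constraint is convex in $(s,a,y)$, and so it is continuous in the interior of the map. The number $\|\nu(s)\|_s$ is the greatest speed at which an inscribed ellipse crosses the border at $s$.

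Each model has a bandwidth $h=h_n$ and a border weight $\omega$:

| Model | $h$ | $\omega(s)$ |
|---|---|---|
| ICAR | $n^{-1/d}$ | $c_{d,k,\lambda}\,f(s)^{1-1/d}$ |
| Matérn | $\{\lambda/(C_Kn)\}^{1/(2m)}$ | $f(s)^{1-1/(2m)}\big/\{2m\sin(\pi/2m)\}$ |
| Squared exponential | $\log\log n/\log n$ | $f(s)\,\lVert\nu(s)\rVert_s/\pi$ |

Here $c_{d,k,\lambda}$ is a positive constant. Let $\Pi$ be the probability measure on $\Gamma$ proportional to $\omega\,dS$.

**Proposition 3.1 (Implied population).** *Under Assumptions 2.1–2.3, in each of the three models,*
$$\hat\tau_{GLS}\xrightarrow{p}\int_\Gamma\tau\,d\Pi .$$
*Moreover, for every regular $\psi$, both $\sum_{i:Z_i=1}w_i\psi(s_i)$ and $\sum_{i:Z_i=0}w_i\psi(s_i)$ converge in probability to $\int_\Gamma\psi\,d\Pi$.*

Although individual weights can be negative, the limit is a proper average. It does not depend on $\sigma^2$, $\rho^2$, $\phi$ or $k$.

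Proposition 3.1 follows from a statement about $Q$ alone. Let $\mathcal U$ be the class of functions $u=u_0+u_11_A$, with $u_0,u_1$ regular and compactly supported in $\mathbb R^d$. Write $[u]=u_1$ for the jump across $\partial A$, and identify $u$ with its vector of values at the sites.

**Proposition 3.2 (Information at the border).** *Under Assumptions 2.1–2.2, in each model and for every $u\in\mathcal U$,*
$$\frac{u^\top Qu}{nh}\xrightarrow{p}\int_\Gamma[u]^2\,\omega\,dS.$$

**Corollary 3.3 (Weight dispersion).** *Under Assumptions 2.1–2.3, $nh\sum_iw_i^2\cdot\int_\Gamma\omega\,dS$ converges in probability to $1-1/(2m)$ in the Matérn model and to $1$ in the squared exponential model.*

The same conclusions as for the squared exponential model hold for least squares with a polynomial trend surface of total degree $J$, with $h=1/J$, provided $J\to\infty$ and $J^{2d}\log n=o(n)$. See the end of Supplementary Section D.

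## 4 Understanding the implied population across space

### 4.1 Dense and sparse stretches of the border

In the plane, compare two stretches of border of equal length whose site densities differ by a factor of 100. The denser stretch receives 10 times the weight under ICAR. It receives about 22 times the weight under the exponential kernel ($\kappa=1/2$), and about 81 times under $\kappa=10$, the value used by WDZ. As $\kappa\to\infty$, the Matérn population approaches the density-weighted border population.

### 4.2 The outline of the map

The squared exponential kernel is the infinitely smooth member of the Matérn family, but its population has the extra factor $\|\nu\|_s$. For a rectangle and for the unit ball, respectively,
$$\|\nu\|_s=\sum_j|\nu_j|\sqrt{(s^{(j)}-a_j)(b_j-s^{(j)})}\quad\text{on }\prod_j[a_j,b_j],\qquad \|\nu\|_s=\sqrt{1-(s\cdot\nu)^2}.$$
To see this, note that a sinusoid of unit frequency confined to $[a,b]$ passes through $t$ with speed at most $\sqrt{(t-a)(b-t)}$, and that this speed is attained. The constraints for a rectangle separate by coordinate. For the ball, apply the bound to $\nu\cdot\gamma$; equality is attained by projecting a great circle of the sphere $S^d$.

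**Example (sign reversal).** Take $\mathcal D=[-1,1]^2$, treat the strip $0<s^{(1)}<0.8$, and let $\tau(s)=s^{(1)}-0.35$. Suppose $f$ takes the same constant value on both edges of the strip.

The ICAR and Matérn estimators weight the two edges equally and converge to $+0.05$. The squared exponential estimator weights them as $1:0.6$ and converges to $-0.05$.

Now extend the map to $[-1,3]\times[-1,1]$, keeping $f$ equal on the two edges. The added area contains only controls, does not touch the border, and may have arbitrarily small probability. The ICAR and Matérn limits are unchanged. The squared exponential weights become $\sqrt3:\sqrt{3.96}$, and its limit becomes approximately $+0.078$.

## 5 Practical considerations

First, disagreement among spatial models need not indicate residual confounding. Under our assumptions all three remove $U$, yet they can converge to limits of opposite sign.

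Second, a map of the implied weights is informative about the estimand as well as about balance. When treatment is regional, the coefficient should be reported as a border effect and not as an effect on the treated region.

Third, an investigator who wants a local comparison should prefer a finitely smooth covariance. With a squared exponential kernel or a global trend surface, the decision about which outlying areas to include also changes the target population.

## 6 Discussion

The analogy drawn by WDZ between spatial regression and border designs becomes exact in large samples, and each covariance model selects its own border population.

Our results have three limitations. They treat hyperparameters as fixed, and they do not cover interspersed treatments such as Superfund remediation. They give no rate for the convergence of the population, and the squared exponential bandwidth shrinks very slowly. Finally, formula (2) is proved only for convex maps. Its counterpart for nonconvex maps and other analytic kernels remains open.

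## References

Barthelmé, S., Amblard, P.-O., Tremblay, N. and Usevich, K. (2023). Gaussian process regression in the flat limit. *Ann. Statist.* 51.

Burns, D., Levenberg, N., Ma'u, S. and Révész, Sz. (2010). Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. *Trans. Amer. Math. Soc.* 362.

Cattaneo, M. D., Titiunik, R. and Yu, R. R. (2025). Boundary discontinuity designs: theory and practice. arXiv:2511.06474.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Gilbert, B., Ogburn, E. L. and Datta, A. (2025). Consistency of common spatial estimators under spatial confounding. *Biometrika* 112.

Huang, Xiao (2026). The spatial confounding endgame. arXiv:2611.38577.

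Huang, Xinpeng (2026). Polynomial spaces are locally Paley–Wiener. arXiv:2611.25844.

Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Maier, M., von Luxburg, U. and Hein, M. (2008). Influence of graph construction on graph-based clustering measures. *NeurIPS* 21.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13.

Reich, B. J. et al. (2021). A review of spatial causal inference methods for environmental and epidemiological applications. *Int. Stat. Rev.* 89.

Rischard, M., Branson, Z., Miratrix, L. and Bornn, L. (2021). Do school districts affect NYC house prices? *J. Amer. Statist. Assoc.* 116.

Sarantopoulos, Y. (1991). Bounds on the derivatives of polynomials on Banach spaces. *Math. Proc. Cambridge Philos. Soc.* 110.

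Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.

Woodward, S. M., Dominici, F. and Zubizarreta, J. R. (2025). Understanding spatial regression models from a weighting perspective in an observational study of Superfund remediation. arXiv:2508.19572.

---

# Supplementary Materials

We write $O(h^\infty)$ for a quantity that is $O(h^N)$ for every $N$, and similarly $O(J^{-\infty})$. The norm $\|\cdot\|_{\mathcal D}$ is the supremum norm on $\mathcal D$.

## A Proof of Proposition 3.1 and Corollary 3.3

Assume Proposition 3.2, which is proved in Sections D and E. By polarization,
$$Z^\top Qu/(nh)\xrightarrow{p}\int_\Gamma[u]\,\omega\,dS\qquad(u\in\mathcal U).\tag{3}$$

We show that $Q$ can be replaced by $\tilde Q$. First, $\operatorname{tr}Q\ge cn$. For Gaussian processes, Jensen's inequality and $\operatorname{tr}S=n$ give $\operatorname{tr}Q\ge n\lambda/(1+\lambda)-1$. For ICAR, degrees are bounded (Section E), so $Q\succeq cL$, and $\operatorname{tr}L\ge kn$.

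Since $0\preceq Q\preceq I$, a variance calculation gives $\eta^\top Q\eta=\operatorname{tr}(Q)\operatorname{Cov}(\eta_1)+O_p(\sqrt n)$. Proposition 3.2 gives $X^{0\top}QX^0=o_p(nh)$. Hence $(X^\top QX)^{-1}=O_p(1/n)$.

For $u\in\mathcal U$, Cauchy–Schwarz gives $X^{0\top}Qu=o_p(nh)$, while $\eta^\top Qu=O_p(\sqrt{nh})$. Thus $Z^\top(Q-\tilde Q)u=O_p(nh^2)$, and (3) holds for $\tilde Q$.

Taking $u=\psi Z$ and $u=\psi(1-Z)$ proves the statements about the weights. Taking $u=\tau Z+U$ gives the limit of the conditional mean of $\hat\tau_{GLS}$. Since $0\preceq\tilde Q\preceq I$, we have $\sum w_i^2\le1/Z^\top\tilde QZ=O_p\{1/(nh)\}$, so the noise term vanishes. This proves Proposition 3.1.

For the corollary, let $F(\lambda)=Z^\top\tilde QZ$. This is the minimum in (1) with $u=Z$ and $X$ included without penalty. It is concave in $\lambda$, and the envelope theorem gives $\|\tilde QZ\|^2=F-\lambda F'$.

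By (3), $F(t\lambda)/F(\lambda)$ tends to $t^{1/(2m)}$ in the Matérn model and to $1$ in the squared exponential model. Bounding $F'$ by chords on either side and letting $t\to1$ shows that $\lambda F'/F$ tends to $1/(2m)$ and to $0$, respectively. Finally, $\sum w_i^2=(F-\lambda F')/F^2$. ∎

## B The spectrum of a jump

For a bounded, real, even function $b$, define $T_b$ by $\widehat{T_bu}(\xi)=b(h\xi)\hat u(\xi)$, and put
$$\langle b\rangle_\nu=\int_{\mathbb R}b(t\nu)\,\frac{dt}{2\pi t^2}.$$

**Lemma B.1.** *Let $u\in\mathcal U$ and $h\to0$.*

*(i) We have $\|u(\cdot+y)-u\|_2^2\le C|y|$. For bounded continuous $\psi$,*
$$h^{-1}\int\psi(x)\{u(x+hy)-u(x)\}^2dx\to\int_{\partial A}\psi\,[u]^2|y\cdot\nu|\,dS.$$

*(ii) If $b$ is continuous and $b(\xi)=O(|\xi|^\beta)$ at the origin for some $\beta>1$, then*
$$h^{-1}\int u\,T_bu\to\int_{\partial A}[u]^2\langle b\rangle_\nu\,dS.$$

*Proof.* The increment $u(x+hy)-u(x)$ equals $u_1(x)\{1_A(x+hy)-1_A(x)\}$ up to an error whose $L^2$ norm is $o(h^{1/2})$.

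The signed measures $h^{-1}\{1_A(x+hy)-1_A(x)\}dx$ converge in the sense of distributions to the derivative of $1_A$ in direction $y$. That derivative has total variation measure $|y\cdot\nu|\,dS$, and its total mass bounds theirs. By lower semicontinuity on open sets, their total variation measures converge weakly to $|y\cdot\nu|\,dS$. An increment of $1_A$ has square equal to its absolute value, so (i) follows.

Let $\mu_h$ be the image of $h^{-1}|\hat u(\xi)|^2d\xi/(2\pi)^d$ under $\xi\mapsto h\xi$. Define $\mu$ by $\int b\,d\mu=\int[u]^2\langle b\rangle_\nu dS$. By Plancherel's theorem and (i),
$$\int2(1-\cos y\cdot\xi)\,d\mu_h\to\int[u]^2|y\cdot\nu|\,dS=\int2(1-\cos y\cdot\xi)\,d\mu .$$
The symmetric infinitely divisible laws with Lévy measures $\mu_h$ therefore converge to the one with Lévy measure $\mu$. This implies $\int b\,d\mu_h\to\int b\,d\mu$ for bounded continuous $b$ vanishing near the origin (Sato, 1999, Theorem 8.7).

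Averaging the bound in (i) over $|y|\le1/r$ gives $\mu_h(|\xi|>r)\le C/r$. Hence $\int_{|\xi|\le\delta}|\xi|^\beta d\mu_h\le C\delta^{\beta-1}$, and (ii) follows. ∎

## C Polynomials and inscribed ellipses

**Lemma C.1 (Local bandwidth of polynomials).** *Fix $s\in\operatorname{int}\mathcal D$ and $0<\varepsilon<1$. There is a neighborhood $V\subset\mathcal D$ of $s$ such that the following hold for each $\chi\in C_c^\infty(V)$ as $J\to\infty$.*

*(a) Uniformly over $\|\xi\|_s\le1-\varepsilon$, the function $\chi(x)e^{iJ\xi\cdot x}$ is within $O(J^{-\infty})$, in $\|\cdot\|_{\mathcal D}$, of a polynomial of degree at most $J$.*

*(b) Uniformly over $\|\xi\|_s\ge1+\varepsilon$ and polynomials $p$ of degree at most $J$,*
$$\Big|\int\chi\,p\,e^{iJ\xi\cdot x}dx\Big|\le O(J^{-\infty})\|p\|_{\mathcal D}.$$

*Proof.* Translate so that $s=0$.

**Part (b).** Shrink a maximizing ellipse in (2) toward $0$ by the factor $(1+\varepsilon/2)^{-1}$. The resulting $(a,y)$ has $\xi\cdot y\ge1+\varepsilon'$, and the ellipse stays at distance at least $\delta$ from $\partial\mathcal D$. Here $\varepsilon',\delta>0$ do not depend on $\xi$, and $|a|,|y|\le\operatorname{diam}\mathcal D$.

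For $|x|<\delta$, the function $\theta\mapsto p\{x+\gamma(\theta)\}$ is a trigonometric polynomial of degree at most $J$, bounded by $\|p\|_{\mathcal D}$. Evaluating it at $\theta=i\vartheta$, with $\vartheta\ge0$, gives
$$|p\{x+a(\cosh\vartheta-1)+iy\sinh\vartheta\}|\le e^{J\vartheta}\|p\|_{\mathcal D}.$$
Put $F(z)=p(z)e^{iJ\xi\cdot z}$. It follows that, for some $t_0>0$ not depending on $\xi$,
$$|F(x+ity)|\le e^{-\varepsilon'Jt}\|p\|_{\mathcal D}\qquad(|x|<\delta/2,\ 0\le t\le t_0).$$

Take $V\subset B(0,\delta/2)$, write $\partial=y\cdot\nabla$, and set
$$I(t)=\int\sum_{j=0}^N\frac{(it\partial)^j\chi(x)}{j!}\,F(x+ity)\,dx.$$
After an integration by parts the derivative telescopes:
$$I'(t)=-i\frac{(it)^N}{N!}\int\partial^{N+1}\chi(x)\,F(x+ity)\,dx.$$
Thus $|I(0)|\le|I(t_0)|+\int_0^{t_0}|I'|=O(J^{-N-1})\|p\|_{\mathcal D}$.

**Part (a), step 1: duality.** For each $\xi\ne0$ we construct finitely many affine functions $\ell_j\ge0$ on $\mathcal D$ and numbers $t_j$ such that
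$$\sum_j\ell_j\equiv1,\qquad\sum_jt_j\ell_j(x)=\xi\cdot x,\qquad\sum_jt_j^2\ell_j(0)=\|\xi\|_0^2.\tag{4}$$

Put $M=\|\xi\|_0$. Problem (2) is linear in $(a,y)$. Its constraints form a compact family and are strictly satisfied at $(0,0)$. At a maximizer, the Lagrange conditions therefore hold with finitely many active constraints. That is, there are nonzero affine $L_j\ge0$ on $\mathcal D$ and angles $\theta_j$ with $L_j\{\gamma(\theta_j)\}=0$ and
$$\xi=-\sum_j\sin\theta_j\,\nabla L_j,\qquad\sum_j(1-\cos\theta_j)\nabla L_j=0.\tag{5}$$

The function $L_j\circ\gamma$ is a nonnegative trigonometric polynomial of degree one that vanishes at $\theta_j$. It therefore equals $c_j\{1-\cos(\theta-\theta_j)\}$ for some $c_j$, and
$$L_j(0)=c_j(1-\cos\theta_j)>0,\qquad\nabla L_j\cdot y=-c_j\sin\theta_j,\qquad\nabla L_j\cdot a=-c_j\cos\theta_j.$$
Pairing the second identity in (5) with $y$ and with $a$ gives
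$$\sum L_j(0)\sin\theta_j=\sum L_j(0)\cos\theta_j=0.$$
Pairing the first identity with $y$ gives $M=\sum c_j\sin^2\theta_j=\sum L_j(0)$. Now (4) holds with
$$\ell_j=\frac{(1-\cos\theta_j)L_j}{M},\qquad t_j=-\frac{M\sin\theta_j}{1-\cos\theta_j}.$$
For its last identity, $\sum t_j^2\ell_j(0)=M\sum L_j(0)(1+\cos\theta_j)=M^2$.

**Step 2: uniformity.** Choose a polytope that contains $\{\|\xi\|_0\le1-\varepsilon\}$ and has nonzero vertices of norm at most $1-\varepsilon/2$. Write $\xi$ as a convex combination of the vertices. Concatenate the families (4) for the vertices, multiplying each $\ell_j$ by the coefficient of its vertex.

The resulting list $t_1,\dots,t_R$ does not depend on $\xi$, and the first two identities in (4) persist. On a neighborhood $V$ of $0$ that does not depend on $\xi$, we have $\sum t_j^2\ell_j(x)\le(1-\varepsilon/3)^2$.

**Step 3: lifting to a sphere.** On $S^{R-1}$ put
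$$\Psi(z)=\sum t_jz_j^2,\qquad G(z)=\zeta\Big(\sum t_j^2z_j^2\Big)e^{iJ\Psi(z)}.$$
Here $\zeta$ is smooth, equals one on $[0,(1-\varepsilon/3)^2]$, and vanishes beyond $(1-\varepsilon/4)^2$. On the support of $G$ we have $|\nabla\Psi|\le2(1-\varepsilon/4)$.

Consider spherical harmonics of degree $q\ge2(1-\varepsilon/5)J$, whose eigenvalue satisfies $\Lambda\ge q^2$. On the support of $G$, $\Lambda-J^2|\nabla\Psi|^2\ge cq^2$. For any smooth amplitude $b$ supported there,
$$(\Delta+\Lambda)\Big(\frac{b\,e^{iJ\Psi}}{\Lambda-J^2|\nabla\Psi|^2}\Big)=(b-b')e^{iJ\Psi},\qquad\|b'\|_{C^N}\le C_Nq^{-1}\|b\|_{C^{N+2}},$$
and $b'$ is supported in the same set. The left side is orthogonal to harmonics of degree $q$. By iteration, the degree-$q$ component of $G$ is $O(q^{-\infty})$ in $L^2$, and hence uniformly.

So $G$ is within $O(J^{-\infty})$ of its expansion truncated at degree $2(1-\varepsilon/5)J$. This truncation is even in each coordinate, so it is a polynomial of degree at most $(1-\varepsilon/5)J$ in the $z_j^2$.

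Substitute $z_j^2=\ell_j(x)$. We obtain a polynomial in $x$ that is bounded on $\mathcal D$ and equals $e^{iJ\xi\cdot x}+O(J^{-\infty})$ on $V$. Multiply it by a polynomial of degree at most $\varepsilon J/5$ that approximates $\chi$ to $O(J^{-\infty})$, which exists by Jackson's theorem. ∎

**Lemma C.2 (Squared exponential kernel).** *Let $J=\log n/\log\log n$ and fix $0<\varepsilon<1$. Distances below are in $\|\cdot\|_{\mathcal D}$.*

*(a) A polynomial of degree at most $(1-\varepsilon)J$ that is $O(1)$ on $\mathcal D$ is within $O(J^{-\infty})$ of some $g$ with $\|g\|_{\mathcal H}^2/n=O(J^{-\infty})$.*

*(b) If $\|g\|_{\mathcal H}^2=O(n)$, then $g$ is within $O(J^{-\infty})$ of a polynomial of degree at most $(1+\varepsilon)J$.*

*Proof.* Rescale so that $\phi=1$. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Note that $J\log J\sim\log n$ and $C^J=n^{o(1)}$.

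(a) Given $p$, let $P$ be its product with the Taylor polynomial of $e^{|x|^2/2}$ of degree $\lfloor\varepsilon J/2\rfloor$. Then $g=e^{-|x|^2/2}P$ is within $O(J^{-\infty})$ of $p$. The polynomial $P$ is bounded on $\mathcal D$, so the sum of its squared coefficients is at most $C^J$. Hence $\|g\|_{\mathcal H}^2\le C^J(\deg P)!\le n^{1-\varepsilon/2+o(1)}$.

(b) Cauchy–Schwarz in the basis gives $|g(z)|\le\|g\|_{\mathcal H}e^{|\operatorname{Im}z|^2}$ on $\mathbb C^d$. By Cauchy's estimate, the homogeneous Taylor term of degree $j$ is at most $\|g\|_{\mathcal H}(C/j)^{j/2}$ on $\mathcal D$. The terms beyond degree $(1+\varepsilon)J$ sum to at most $n^{-\varepsilon/2+o(1)}$. ∎

## D Proof of Proposition 3.2 for Gaussian process models

Define the population version of (1),
$$q_n(u)=\min_{c,g}\Big\{\int_{\mathcal D}f\,(u-c-g)^2+\frac\lambda n\|g\|_{\mathcal H}^2\Big\}.$$
Its square root is a seminorm. In the Matérn model,
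$$\frac\lambda n\|g\|_{\mathcal H}^2=h^{2m}\int(\phi^{-2}+|\xi|^2)^m|\hat g|^2\frac{d\xi}{(2\pi)^d},$$
and the multiplier is at most $(1+\varepsilon)|h\xi|^{2m}+C_\varepsilon h^{2m}$. Note that $h^{2m}=o(h)$. In the squared exponential model, put $J=1/h$.

Steps 1–4 prove that $q_n(u)/h\to\int_\Gamma[u]^2\omega\,dS$. Step 5 passes to the sample. All multipliers are real and even.

**Step 1: a crude bound.** Fix $a\in C_c^\infty$, equal to one near $0$ and supported in a small ball. The function $T_au$ is bounded uniformly in $h$.

In the Matérn model, use $T_au$ as a competitor. In the squared exponential model, $T_au$ is a superposition of waves $e^{i\xi\cdot x}$ with $|\xi|\le c_0J$, and the total mass of the superposition is $O(J^d)$. For small $c_0$, Taylor expansion puts $T_au$ within $O(J^{-\infty})$ of a polynomial of degree at most $J/2$ on $\mathcal D$. Lemma C.2(a) then supplies a competitor.

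In both cases, Lemma B.1(ii) gives $\limsup q_n(u)/h\le C\int_{\partial A}[u]^2dS$, with $C$ independent of $u$. We may cut off $u$ outside $\mathcal D$, and $\partial A\cap\partial\mathcal D$ is null. Hence
$$\limsup q_n(u)/h\le C\int_\Gamma[u]^2dS.\tag{6}$$
We also record that every $u\in\mathcal U$ has a uniformly bounded competitor with objective $O(h)$.

**Step 2: localization.** Fix a small $\varepsilon>0$. By the Vitali–Besicovitch covering theorem, there are finitely many disjoint closed balls $B_j\subset\operatorname{int}\mathcal D$, with centers $x_j$, such that:

- their interiors cover all but $\varepsilon$ of the surface measure of $\Gamma$;
- on $B_j$, the density $f$ and the norm $\|\cdot\|_s$ are within a factor $1+\varepsilon$ of $f_j=f(x_j)$ and $\|\cdot\|_{x_j}$;
- $B_j$ lies in the neighborhood that Lemma C.1 gives for $(x_j,\varepsilon)$.

Choose $\chi_j\in C_c^\infty(\operatorname{int}B_j)$, with values in $[0,1]$, such that $\int_\Gamma(1-\sum\chi_j)^2dS\le2\varepsilon$. Put $u^j=\chi_ju$ and $\bar u=\sum u^j$.

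Apply (6) to $u-\bar u$ and use the seminorm property. It then suffices to show that the upper and lower limits of $q_n(\bar u)/h$ are within a factor $1+O(\varepsilon)$ of $\sum_j\int[u^j]^2\omega\,dS$.

Take $\tilde\chi_j\in C_c^\infty(\operatorname{int}B_j)$, with values in $[0,1]$ and equal to one near the support of $\chi_j$. For $b\in C_c^\infty$, the operator $T_b$ is convolution with a Schwartz function at scale $h$. Consequently
$$(1-\tilde\chi_j)T_bu^j=O(h^\infty)\quad\text{in }L^1\text{ and in every Sobolev norm}.\tag{7}$$

**Step 3: upper bound.** Let $g=\sum\tilde\chi_jT_{a_j}u^j$, where $a_j\in C_c^\infty$ equals one near $0$.

*Matérn.* The kernel of $(\phi^{-2}-\Delta)^m$ is smooth off the diagonal. Cross terms between different balls therefore contribute $O(h^{2m})$ to the penalty. By (7) and Lemma B.1(ii),
$$\limsup\frac{q_n(\bar u)}h\le(1+\varepsilon)\sum_j\int[u^j]^2\big\langle f_j(1-a_j)^2+|\xi|^{2m}a_j^2\big\rangle_\nu\,dS.$$
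Let $a_j$ approach $f_j/(f_j+|\xi|^{2m})$. The bracket converges to
$$\int_{\mathbb R}\frac{f_j|t|^{2m}}{f_j+|t|^{2m}}\frac{dt}{2\pi t^2}=\frac{f_j^{1-1/(2m)}}{2m\sin(\pi/2m)}.\tag{8}$$

*Squared exponential.* Take $a_j$ supported in $\{\|\xi\|_{x_j}\le1-2\varepsilon\}$. Use Fourier inversion and Lemma C.1(a), with $(1-\varepsilon)J$ in place of $J$. These show that $g$ is within $O(h^\infty)$ of a polynomial of degree at most $(1-\varepsilon)J$. By Lemma C.2(a), the penalty is negligible.

The displayed upper bound thus holds with bracket $\langle f_j(1-a_j)^2\rangle_\nu$. As $a_j$ approaches the indicator of its allowed set, this bracket tends to $f_j\|\nu\|_{x_j}/\{\pi(1-2\varepsilon)\}$.

**Step 4: lower bound.** Let $v=c+g$ attain $q_n(\bar u)$. Comparison with zero gives $\|v\|_{L^2(\mathcal D)}=O(1)$ and $\|g\|_{\mathcal H}=O(\sqrt n)$, and so $c=O(\sqrt n)$.

Put $r=\sum\tilde\chi_jT_{b_j}u^j$, with $b_j\in C_c^\infty(\mathbb R^d\setminus\{0\})$. The inequality $f(\bar u-v)^2\ge2r(\bar u-v)-r^2/f$ yields
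$$q_n(\bar u)\ge\sum_j\int u^j\,T_{2b_j-(1+\varepsilon)b_j^2/f_j}\,u^j-2\int rv+\frac\lambda n\|g\|_{\mathcal H}^2.\tag{9}$$

*Matérn.* Since $b_j(0)=0$, (7) gives $\int r=O(h^\infty)$. The intercept is negligible, because $n$ is of order $h^{-2m}$. Cauchy–Schwarz and (7) give
$$2\int rg-\frac\lambda n\|g\|_{\mathcal H}^2\le h^{-2m}\int\frac{|\hat r|^2}{(\phi^{-2}+|\xi|^2)^m}\frac{d\xi}{(2\pi)^d}\le\sum_j\big\|T_{|\xi|^{-m}b_j}u^j\big\|_2^2+O(h^\infty).$$
The cross terms are negligible by (7), because $|\xi|^{-m}b_j\in C_c^\infty$. Thus $\liminf q_n(\bar u)/h$ is at least
$$\sum_j\int[u^j]^2\big\langle2b_j-b_j^2\{(1+\varepsilon)/f_j+|\xi|^{-2m}\}\big\rangle_\nu\,dS.$$
Let $b_j$ approach $\{(1+\varepsilon)/f_j+|\xi|^{-2m}\}^{-1}$. The bracket converges to (8) with $f_j/(1+\varepsilon)$ in place of $f_j$.

*Squared exponential.* Take $b_j$ supported in $\{\|\xi\|_{x_j}\ge(1+\varepsilon)^2\}$. By Lemma C.2(b), $v$ is within $O(h^\infty)$ of a polynomial $p$ of degree at most $(1+\varepsilon)J$. Nikolskii's inequality on a convex body gives $\|p\|_{\mathcal D}\le CJ^d\|p\|_{L^2(\mathcal D)}=O(J^d)$.

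Fourier inversion and Lemma C.1(b) now give $\int rv=O(h^\infty)$. Drop the penalty in (9), and let $b_j$ approach $f_j/(1+\varepsilon)$ on its allowed set. The bracket converges to $f_j\|\nu\|_{x_j}/\{\pi(1+\varepsilon)^3\}$.

Letting $\varepsilon\to0$ proves the limit of $q_n(u)/h$ in both models.

**Step 5: from the population to the sample.** Write $P$ and $P_n$ for population and sample averages. Give the pairs $w=(c,g)$, viewed as functions $c+g$, the Hilbert norm
$$\|w\|_*^2=Pw^2+(\lambda/n)\|g\|_{\mathcal H}^2.$$
Both kernel spaces embed in $H^m$; for the squared exponential kernel take any $m>d/2$. Hence $\|w\|_{H^m(\mathcal D)}\le C\sqrt n\|w\|_*$. The Gagliardo–Nirenberg inequality gives
$$\|w\|_{\mathcal D}^2\le N\|w\|_*^2,\qquad N=Cn^{d/(2m)}.$$
Thus evaluation at $x$ has a representer $k_x$ with $\|k_x\|_*^2\le N$, and $\|P(k\otimes k)\|\le1$.

We use the following dimension-free inequality (Oliveira, 2010, Lemma 1), which extends to separable Hilbert spaces by finite-dimensional projection. For i.i.d. vectors with squared norm at most $N$ and second-moment operator of norm at most one, the sample second-moment operator deviates by more than $t\le1$ with probability at most $4n^2e^{-cnt^2/N}$. It follows that
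$$\sup_{\|w\|_*\le1}|(P_n-P)w^2|=o_p(1).$$

Let $v$ attain $q_n(u)$, and put $e=u-v$. The sample objective (1) at $v+w$, divided by $n$, equals
$$q_n(u)+(P_n-P)e^2-2(P_n-P)(ew)+\|w\|_*^2+(P_n-P)w^2.$$
The linear functional $w\mapsto(P_n-P)(ew)$ has expected squared norm at most $NPe^2/n=o(h)$. Minimizing over $w$ gives
$$u^\top Qu/n=q_n(u)+(P_n-P)e^2+o_p(h).$$

The bounded competitor of Step 1 is within $O(\sqrt h)$ of $v$ in $\|\cdot\|_*$, so $\|e\|_{\mathcal D}^2\le C(1+Nh)$. Therefore $\operatorname{Var}(P_ne^2)\le C(1+Nh)h/n=o(h^2)$, which completes the proof. ∎

*Trend surfaces.* Replace the pairs $(c,g)$ by unpenalized polynomials of degree at most $J$. Steps 1–4 apply as for the squared exponential kernel, without Lemma C.2. Step 5 applies with $N=CJ^{2d}$, by Nikolskii's inequality. In Section A, $\operatorname{tr}Q\ge n-CJ^d$, and $\tilde Q$ is a projection, so $\sum w_i^2=1/Z^\top\tilde QZ$.

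## E Proof of Proposition 3.2 for the ICAR model

We use the stabilization method of geometric probability (Penrose and Yukich, 2003). Distances are almost surely distinct. By the usual covering of $\mathbb R^d$ with narrow cones, all degrees are at most a constant $\Delta=\Delta(d,k)$, so $0\preceq L\preceq2\Delta I$.

Fix $j\ge1$. Since $L^j\mathbf 1=0$,
$$F_j:=u^\top L^ju=-\tfrac12\sum_{i\ne i'}(L^j)_{ii'}(u_i-u_{i'})^2.\tag{10}$$

**Mean.** Put $k_n(x,z)=-\mathbb E\{(L^j)_{12}\mid s_1=x,\ s_2=x+hz\}$. Let $G_r$ be the event that every ball of radius $rh$ centered in $\mathcal D\cap B\{x,(j+3)rh\}$ contains more than $k$ of the other sites. A bounded covering and a binomial tail bound give $\mathbb P(G_r^c)\le Ce^{-cr^d}$ for $rh\le\operatorname{diam}\mathcal D$.

On $G_r$, every edge with an endpoint in $B\{x,(j+2)rh\}$ has length at most $rh$. To see this, suppose $y'$ is one of the $k$ nearest neighbors of $y$ and $|y-y'|>rh$. The open ball $B(y,|y-y'|)$ holds at most $k$ sites. It contains two balls of radius $rh$: one centered at $y$, and one centered on the segment $[y,y']\subset\mathcal D$ at distance $rh$ from $y'$. One of these two contradicts $G_r$.

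Hence, on $G_r$, the entry $(L^j)_{12}$ is determined by the sites in $B\{x,(j+3)rh\}$, and it vanishes if $|z|>jr$. This gives $|k_n(x,z)|\le Ce^{-c|z|^d}$.

On bounded windows, the process $\{(s_i-x)/h\}$ converges in total variation to a Poisson process of intensity $f(x)$. The convergence is uniform for $x$ in compact subsets of $\operatorname{int}\mathcal D$. The neighbor graph is invariant under scaling and rotation. Therefore, for $z\neq0$,
$$k_n(x,z)\to\varkappa_j\{f(x)^{1/d}|z|\}$$
locally uniformly in $x$, where $\varkappa_j$ depends only on $d$, $k$ and $j$. The function $\varkappa_j$ is continuous on $(0,\infty)$, since Poisson laws on bounded windows vary continuously with the intensity.

Since $nh^d=1$, (10) gives
$$\frac{\mathbb EF_j}{nh}=\frac{n-1}{2n}\int dz\;\frac1h\int f(x)f(x+hz)\,k_n(x,z)\{u(x+hz)-u(x)\}^2dx,$$
with $f=0$ outside $\mathcal D$. Apply Lemma B.1(i) and dominated convergence. Neighborhoods of $\partial\mathcal D$ contribute arbitrarily little, by the same lemma and Assumption 2.2. The limit is
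$$\frac12\int_\Gamma[u]^2f^2\int\varkappa_j(f^{1/d}|z|)\,|z\cdot\nu|\,dz\,dS=C_j\int_\Gamma[u]^2f^{1-1/d}dS,$$
where $C_j$ depends only on $d$, $k$ and $j$. We have $C_1>0$, because $\varkappa_1$ is the probability of an edge.

**Variance.** Deleting site 1 changes a bounded number of edges, and hence a bounded number of the bounded terms in (10). The longest edge of either graph tends to zero in probability. All affected terms thus involve sites at distance $o_p(1)$ from $s_1$.

Almost surely $u$ is continuous at $s_1$, so the change in $F_j$ is bounded and $o_p(1)$. The Efron–Stein inequality gives $\operatorname{Var}F_j=o(n)$, which is $o\{(nh)^2\}$ because $d\ge2$.

**Conclusion.** Choose a polynomial $p$ within $\varepsilon$ of $t\mapsto\lambda/(1+\lambda t)$ on $[0,2\Delta]$. Then
$$|u^\top Qu-u^\top Lp(L)u|\le\varepsilon F_1.$$
By the preceding calculations, $u^\top Lp(L)u/(nh)$ converges in probability to $C(p)\int_\Gamma[u]^2f^{1-1/d}dS$, where $C(p)$ is a linear combination of the $C_j$.

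Applying the displayed inequality with $u=1_A$ shows that the constants $C(p)$ converge as $\varepsilon\to0$. Call their limit $c_{d,k,\lambda}$. This proves the stated convergence. Finally, $Q\succeq\lambda L/(1+2\lambda\Delta)$ gives $c_{d,k,\lambda}\ge\lambda C_1/(1+2\lambda\Delta)>0$. ∎
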